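# Why Clustering Is Mostly Beneficial: A Short Proof for Cluster-based Data Pooling

Claude

*Autonomous unpublished manuscript*

**Abstract.** A firm with many decision problems and few observations for each can spend some observations on grouping the problems and pool the rest within each group. Li, Peng, and Rong (2023) showed that, under mean squared error, this beats pooling all problems together once two underlying clusters are far enough apart. We give a short, self-contained proof. A symmetry shows that the two estimated clusters are asymptotically mirror images, so one formula gives the costs of both procedures. No comparison with the true clusters is needed, and no exponential concentration inequality is used. The argument also replaces the original condition on the noise level by a weaker one, which is sharp.

## 1. Introduction

Retailers often plan for thousands of products with a handful of sales observations for each. Data pooling (Gupta and Kallus 2022) shrinks each product's sample mean toward a common anchor. It helps little when the true means are widely spread, since no single anchor is close to all of them.

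Li, Peng, and Rong (2023), henceforth LPR, proposed to cluster first. They use $N_1$ of the $N$ observations of each problem to form two groups, and the other $N-N_1$ to pool within each group. Their central result, Theorem 2, states that this sacrifice of data pays off when the underlying clusters are sufficiently distant. Their proof compares the procedure with an oracle that knows the true clusters, and tracks how misclassification perturbs each anchor and shrinkage parameter.

We prove the theorem by computing the cost directly, in three steps.

1. Expanding one square expresses the cost of pooling through the variance of the pooled means (Proposition 1).
2. By symmetry, this variance is asymptotically the same explicit number in both estimated clusters (Proposition 2).
3. As the clusters separate, that number tends to the variance of one true cluster, while the variance of all the means diverges (Theorem 1).

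The same computation identifies two situations in which clustering is harmful (Theorem 2). We do not treat LPR's separate extension to general cost functions.

Section 2 discusses earlier work and Section 3 gives the model. Sections 4 and 5 state the results for direct and cluster-based pooling, and Section 6 concludes. Complete proofs are in the Appendix.

## 2. Literature Review

Two lines of research bear on our argument.

**Shrinkage in the small-data, large-scale regime.** Pooling under squared error descends from James and Stein (1961). Gupta and Kallus (2022, Theorem 2.1) analyze the shrinkage parameter used here, with a fixed anchor, and point out its James–Stein form. LPR (Proposition 2) allow an estimated anchor and Gaussian data. Weinstein et al. (2018) study shrinkage within groups formed from known variances. Our Proposition 1 is the standard calculation behind these results, arranged to apply to a random set of problems. Its formula is not new.

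**Shrinkage within clusters.** The choice between pooling groups jointly or separately goes back to Efron and Morris (1973). Apart from LPR, the closest work is Srinath and Venkataramanan (2018). They also split the observations at their grand mean, replace that boundary by its deterministic counterpart (their Lemma 1), and obtain a limiting loss that involves the within-cluster variance. Our Proposition 2 follows the same plan. Their estimator is different: it uses one observation for both clustering and shrinkage, assumes a known common variance, and needs corrected anchors. Their results therefore do not give LPR's theorem, of which we know no earlier proof other than the original.

## 3. Problem Setup

Fix $b>a\ge 0$, a distance $d\ge0$, and integers $1\le N_1<N-1$. Write $w=b-a$. Problem $k\in\mathcal K=\{1,\dots,K\}$ has mean $\mu_k$ and observations $\hat\xi_{k,1},\dots,\hat\xi_{k,N}$.

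**Assumption 1.**

(i) The means $\mu_k$ are independent and uniform on $[a,\frac{a+b}2]\cup[\frac{a+b}2+dw,\,b+dw]$.

(ii) $\hat\xi_{k,j}=\mu_k+\sigma_kz_{k,j}$, where the $z_{k,j}$ are independent standard Gaussians, independent of the means. The constants $\sigma_k$ satisfy $\frac1K\sum_{k\le K}\sigma_k^2\to\bar\sigma^2\in(0,\infty)$.

This is LPR's Assumption 2, together with their convention that the average variance $\bar\sigma^2$ is a constant as $K\to\infty$. The variances may be unequal, and we do not require them to be uniformly bounded.

Both procedures below commute with translations, so we put the origin at the middle of the gap. Then $\mu_k$ is symmetric about $0$, its density is at most $1/w$, and $|\mu_k|$ is uniform on $[dw/2,(d+1)w/2]$. Hence
$$
c:=\mathbb E|\mu_k|=\frac{dw}{2}+\frac w4,\qquad \tau^2:=\mathbb E\mu_k^2=c^2+\frac{w^2}{48}. \tag{1}
$$

For $C\subseteq\mathcal K$, let $\langle f\rangle_C=|C|^{-1}\sum_{k\in C}f_k$. Put $\operatorname{Cov}_C(f,g)=\langle fg\rangle_C-\langle f\rangle_C\langle g\rangle_C$ and $\operatorname{Var}_C(f)=\operatorname{Cov}_C(f,f)$.

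**The pooling rule.** Suppose that $n\ge2$ observations of each problem are used for pooling. Let $Y_k$ be their mean, $s_k^2$ their unbiased sample variance, and $e_k=Y_k-\mu_k$. On a set $C$, LPR use
$$
x_k=\frac{nY_k+\hat\alpha\langle Y\rangle_C}{n+\hat\alpha},\qquad 
\hat\alpha=\frac{\langle s^2\rangle_C}{\operatorname{Var}_C(Y)-\langle s^2\rangle_C/n}.
$$
Substituting for $\hat\alpha$ gives the form we use:
$$
x_k=Y_k-\theta\,(Y_k-\langle Y\rangle_C),\qquad \theta=\frac{\langle s^2\rangle_C}{n\operatorname{Var}_C(Y)}. \tag{2}
$$
If $\operatorname{Var}_C(Y)=0$, we set $x_k=Y_k$.

**The two procedures.** *Direct data pooling* applies (2) to $\mathcal K$ with $n=N$. *Cluster-based data pooling* computes the mean $X_k$ of the first $N_1$ observations and the boundary $\bar X=\langle X\rangle_{\mathcal K}$. It forms
$$
\hat C_-=\{k:X_k\le\bar X\},\qquad \hat C_+=\{k:X_k>\bar X\},
$$
and applies (2) to each set with the remaining $n=N-N_1$ observations.

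Let $L_K$ and $L_K^c$ be the values of $\frac1K\sum_k(x_k-\mu_k)^2$ under the two procedures. LPR compare the average out-of-sample costs
$$
\overline Z=\lim_{K\to\infty}L_K,\qquad \overline Z^c=\lim_{K\to\infty}L_K^c .
$$
As in their analysis, the limits are in probability, and statements about $\overline Z^c$ presuppose that it exists. Remark 1 addresses existence. We write $o_p(1)$ for a term that tends to zero in probability as $K\to\infty$ with $d$ fixed.

## 4. Data Pooling with Mean Squared Error (MSE)

For $u\ge0$, define
$$
R_n(u)=\frac{\bar\sigma^2}{n+\bar\sigma^2/u}=v-\frac{v^2}{u+v},\qquad v=\frac{\bar\sigma^2}{n},
$$
with $R_n(0)=0$. This function is increasing and 1-Lipschitz.

**Proposition 1.** *Let Assumption 1 hold. Let $C=C_K\subseteq\mathcal K$ be random sets, nonempty with probability tending to one, such that*
$$
\langle e\rangle_C\to_p0,\quad \langle \mu e\rangle_C\to_p0,\quad \langle e^2\rangle_C\to_p\bar\sigma^2/n,\quad \langle s^2\rangle_C\to_p\bar\sigma^2. \tag{3}
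$$
*Then rule (2) satisfies*
$$
\langle (x-\mu)^2\rangle_C=R_n(\operatorname{Var}_C(\mu))+o_p(1).
$$
*In particular, $\overline Z=R_N(\tau^2)$.*

Without pooling, the cost would be $\bar\sigma^2/n$. Pooling a set whose means have variance $u$ is therefore worth $\bar\sigma^2/u$ extra observations per problem.

## 5. Cluster-based Data Pooling under MSE

### 5.1. When Cluster Structure is Unknown

The boundary $\bar X$ tends to zero, so the estimated clusters are essentially determined by the sign of $X_k$. Conditioning on this sign leaves the noise in the pooling data and the second moment of $\mu_k$ unchanged. It does change the first moment of $\mu_k$. Accordingly, define the deterministic quantities
$$
m_K=\frac1K\sum_{k=1}^K\mathbb E[\mu_k\operatorname{sgn}X_k],\qquad W_K=\tau^2-m_K^2,\qquad W=\liminf_{K\to\infty}W_K .
$$
Since $|m_K|\le c$, equation (1) gives $W_K\ge w^2/48$.

**Proposition 2.** *Under Assumption 1,*
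$$
L_K^c=R_{N-N_1}(W_K)+o_p(1).
$$
*Consequently, $\overline Z^c=R_{N-N_1}(W)$.*

Both limiting costs are almost surely constant, so the expectation $\mathbb E_S$ over the data leaves them unchanged:
$$
\mathbb E_S\big[\overline Z-\overline Z^c\big]=\frac{\bar\sigma^2}{N+\bar\sigma^2/\tau^2}-\frac{\bar\sigma^2}{N-N_1+\bar\sigma^2/W}. \tag{4}
$$
Thus clustering helps exactly when the observations it effectively gains, $\bar\sigma^2/W-\bar\sigma^2/\tau^2$, outnumber the $N_1$ it spends.

**Theorem 1.** *Let Assumption 1 hold, and suppose that $N_1(b-a)^2<48\bar\sigma^2$. Then there is a threshold $d^*$ such that*
$$
\mathbb E_S\big[\overline Z-\overline Z^c\big]>0\qquad\text{for all } d\ge d^*.
$$

Theorem 1 contains Theorem 2 of LPR. They reach the same conclusion assuming $\bar\sigma/\sqrt{N_1}\ge(b-a)/6$, that is, $N_1(b-a)^2\le36\bar\sigma^2$, together with an auxiliary lower bound on $d$.

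The next result is not needed for Theorem 1. It describes when clustering is harmful.

**Theorem 2.** *Under Assumption 1, $\mathbb E_S[\overline Z-\overline Z^c]<0$ in each of the following cases:*

(i) *$N_1(b-a)^2\ge48\bar\sigma^2$, for any $d\ge 0$;*

(ii) *$d=0$ and all $\sigma_k$ are equal.*

Part (i) shows that the constant 48 is best possible. Part (ii) is the data-driven counterpart of LPR's Theorem 3, which involves a sign condition that they check numerically. Here no such condition remains.

**Remark 1.** By Proposition 2, $\overline Z^c$ exists whenever $m_K$ converges. The $k$-th summand of $m_K$ is a fixed bounded continuous function of $\sigma_k$. Hence the limit exists if the empirical distribution of the $\sigma_k$ converges weakly, for example if they are all equal.

If $\sigma_k\le\sigma_{\max}$ for all $k$, as in LPR's proof, existence can be dispensed with. Let $\Phi$ be the standard Gaussian distribution function. Inequality (A.3) below gives, for every $K$,
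$$
W_K\le \widetilde W:=\frac{w^2}{48}+4c^2\,\Phi\Big(-\frac{dw\sqrt{N_1}}{2\sigma_{\max}}\Big).
$$
Therefore $L_K-L_K^c\ge R_N(\tau^2)-R_{N-N_1}(\widetilde W)+o_p(1)$. Under the hypothesis of Theorem 1, this explicit margin is positive for all large $d$.

### 5.2. Connection with the Existing Proof

LPR split the cost difference into four terms, passing through three oracle procedures. Their argument uses two propositions, three concentration inequalities, and four further lemmas. The longest step, their Lemma 7, treats the four combinations of true and estimated labels and bounds the resulting changes in anchors, variances, and shrinkage weights.

Formula (4) makes that comparison unnecessary. Misclassification enters through the single number $m_K$, which the one-line inequality (A.3) controls. The within-cluster variance $w^2/48$ already appears in LPR's calculation for known clusters, in the proof of their Proposition 3. We reach it directly from the estimated clusters.

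## 6. Conclusion

In the large-scale limit, cluster-based pooling has the cost of direct pooling with $N_1$ fewer observations and with the variance of the means reduced from $\tau^2$ to $W$. LPR's theorem follows by letting the distance between the clusters grow. The proof of Theorem 1 uses only the symmetry and finite fourth moment of the standardized noise, so it also applies beyond Gaussian data. Clusters of unequal size would break the symmetry and require a separate variance for each.

## Appendix. Proofs of Formal Results

Throughout, $M$ denotes a constant, independent of $k$ and $K$, that may change from line to line. We use the weak law of large numbers in the following form. If the $f_k$ are independent and $\mathbb Ef_k^2\le M(1+\sigma_k^4)$, then
$$
\frac1K\sum_{k\le K}(f_k-\mathbb Ef_k)\to_p0. \tag{A.1}
$$
Indeed, convergence of $\frac1K\sum_{k\le K}\sigma_k^2$ implies $\max_{k\le K}\sigma_k^2=o(K)$. Hence $\sum_{k\le K}\sigma_k^4=o(K^2)$, and Chebyshev's inequality applies.

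**Proof of Proposition 1.** Put $u=\operatorname{Var}_C(\mu)$ and $v=\bar\sigma^2/n>0$. The means are bounded, so $u$ is bounded, and (3) gives $\operatorname{Cov}_C(\mu,e)\to_p0$ and $\operatorname{Var}_C(e)\to_pv$. Since $Y=\mu+e$,
$$
\operatorname{Cov}_C(e,Y)=v+o_p(1),\qquad \operatorname{Var}_C(Y)=u+v+o_p(1),\qquad \theta=\frac v{u+v}+o_p(1).
$$
By (2), $x_k-\mu_k=e_k-\theta(Y_k-\langle Y\rangle_C)$. Squaring and averaging gives
$$
\langle(x-\mu)^2\rangle_C=\langle e^2\rangle_C-2\theta\operatorname{Cov}_C(e,Y)+\theta^2\operatorname{Var}_C(Y)=v-\frac{v^2}{u+v}+o_p(1).
$$

The variables $e_k$, $\mu_ke_k$, $e_k^2$, $s_k^2$ have means $0$, $0$, $\sigma_k^2/n$, $\sigma_k^2$. For $C=\mathcal K$ and $n=N$, (A.1) therefore gives (3). It also gives $u\to_p\tau^2$, so $\overline Z=R_N(\tau^2)$. $\square$

**Proof of Proposition 2.** Let $n=N-N_1$, and let $f_k$ be any of $1,\ \mu_k,\ \mu_k^2,\ e_k,\ \mu_ke_k,\ e_k^2,\ s_k^2$. Then $|f_k|\le g_k:=M(1+e_k^2+s_k^2)$. Because the sample is split, $(e_k,s_k^2)$ is independent of $(\mu_k,X_k)$.

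We first move the boundary to zero. By (A.1), $\bar X\to_p0$. Fix $\delta>0$. When $|\bar X|\le\delta$, the sets $\hat C_\pm$ and $\{k:\pm X_k>0\}$ differ only at indices with $|X_k|\le\delta$. Exchanging them changes $\frac1K\sum_{k\in\hat C_\pm}f_k$ by at most
$$
\frac1K\sum_{k\le K}g_k\mathbf 1\{|X_k|\le\delta\}.
$$
The density of $X_k$ is at most $1/w$, because $X_k$ is $\mu_k$ plus independent noise. The last display thus has expectation at most $\frac{2\delta}{w}\cdot\frac1K\sum_k\mathbb Eg_k\le M\delta$. Since $\delta$ is arbitrary, Markov's inequality shows that the change is $o_p(1)$. Now (A.1) gives
$$
\frac1K\sum_{k\in\hat C_\pm}f_k=\frac1K\sum_{k\le K}\mathbb E\big[f_k\mathbf 1\{\pm X_k>0\}\big]+o_p(1).
$$
By symmetry $\mathbb P(\pm X_k>0)=1/2$, so the choice $f_k=1$ yields $|\hat C_\pm|/K\to_p1/2$. Dividing,
$$
\langle f\rangle_{\hat C_\pm}=\frac1K\sum_{k\le K}\mathbb E[f_k\mid\pm X_k>0]+o_p(1). \tag{A.2}
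$$

By the independence noted above, conditioning on the sign of $X_k$ does not change the means of $e_k$, $\mu_ke_k$, $e_k^2$, $s_k^2$. Hence both clusters satisfy (3). Moreover, $(\mu_k,X_k)$ and $(-\mu_k,-X_k)$ have the same law, so
$$
\mathbb E[\mu_k^2\mid\pm X_k>0]=\tau^2,\qquad \mathbb E[\mu_k\mid\pm X_k>0]=\pm\mathbb E[\mu_k\operatorname{sgn}X_k].
$$
Thus (A.2) gives $\operatorname{Var}_{\hat C_\pm}(\mu)=W_K+o_p(1)$. By Proposition 1 and the Lipschitz property of $R_n$, the average loss in each cluster is $R_n(W_K)+o_p(1)$. The same holds for their weighted average $L_K^c$. Passing to a subsequence along which $W_K\to W$ identifies $\overline Z^c=R_n(W)$. $\square$

**Proof of Theorem 1.** We show that $W\to w^2/48$ as $d\to\infty$. Let $\eta_k=X_k-\mu_k$, and define
$$
p_K(t)=\frac1K\sum_{k\le K}\mathbb P(\eta_k>t),\qquad p(t)=\liminf_{K\to\infty}p_K(t).
$$
These functions are nonincreasing and do not depend on $d$.

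Almost surely, $\mu_k\operatorname{sgn}X_k=|\mu_k|\,(1-2\cdot\mathbf 1\{\mu_kX_k<0\})$. Since $|\mu_k|\ge dw/2$ and $\eta_k$ is symmetric, $\mathbb P(\mu_kX_k<0\mid\mu_k)\le\mathbb P(\eta_k>dw/2)$. Hence $c-m_K\le2c\,p_K(dw/2)$. Together with (1) and $|m_K|\le c$, this gives
$$
0\le W_K-\frac{w^2}{48}=(c+m_K)(c-m_K)\le4c^2p_K(dw/2). \tag{A.3}
$$

By symmetry, $\int_0^\infty4t\,\mathbb P(\eta_k>t)\,dt=\mathbb E\eta_k^2=\sigma_k^2/N_1$. Fatou's lemma then gives $\int_0^\infty4t\,p(t)\,dt\le\bar\sigma^2/N_1<\infty$. As $p$ is nonincreasing,
$$
t^2p(t)\le4\int_{t/2}^ty\,p(y)\,dy\to0\qquad(t\to\infty).
$$
Take the lower limit over $K$ in (A.3), and recall that $c=dw/2+w/4$. It follows that $W\to w^2/48$ as $d\to\infty$.

Since also $\tau^2\to\infty$, the right-hand side of (4) tends to
$$
\frac{\bar\sigma^2}{N}-\frac{\bar\sigma^2}{N-N_1+48\bar\sigma^2/w^2}.
$$
This is positive because $48\bar\sigma^2/w^2>N_1$. Hence (4) is positive for all sufficiently large $d$. $\square$

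**Proof of Theorem 2.** By (4), it suffices to show that
$$
\frac1W-\frac1{\tau^2}<\frac{N_1}{\bar\sigma^2}. \tag{A.4}
$$
In case (i), this follows from $1/W\le48/w^2\le N_1/\bar\sigma^2$.

In case (ii), rescale so that $\mu_k$ is uniform on $[-1,1]$, and put $r^2=\bar\sigma^2/N_1$. Then $\tau^2=1/3$, the number $m_K=m$ does not depend on $K$, and (A.4) is equivalent to $m^2<1/(3+9r^2)$. Integration by parts gives
$$
m=\int_0^1u\,\big(2\Phi(u/r)-1\big)\,du=\frac1{r\sqrt{2\pi}}\int_0^1(1-u^2)\,e^{-u^2/(2r^2)}\,du .
$$
If $r\le1$, use $1-u^2\le e^{-u^2}$ and extend the integral to $[0,\infty)$. This gives
$$
m^2<\frac1{4+8r^2}\le\frac1{3+9r^2}.
$$
If $r>1$, bound the exponential by one. This gives
$$
m^2\le\frac2{9\pi r^2}<\frac1{12r^2}<\frac1{3+9r^2}.
$$
So (A.4) holds for every $r>0$. $\square$
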